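\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{{\mathcal A}}
\newcommand{\Ro}{{\mathcal R}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{A short proof of the bounds on the duplication with transposition distance to the root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duplication with transposition turns a string $(abcd)$ into $(abcbd)$. Let $f(n)$ be the least number of such operations that suffices to produce any $q$-ary string of length at most $n$ from a string without repeated symbols. Polyanskii and Vorobyev proved that, for fixed $q\ge2$ and $n\to\infty$, this number lies between $(1/2+o(1))n/\log_q n$ and $(1+o(1))n/\log_q n$. We prove each bound in a few lines, the upper one by the pigeonhole principle and the lower one by a direct count. No periodicity analysis, summation over scales or de Bruijn sequence is needed. We also recover their theorem on approximate duplication with a fixed error fraction $\beta\in(0,1)$, $\beta\ne(q-1)/q$. Finally, a separate refinement of the count closes the factor of two for exact duplication: $f(n)=(1+o(1))n/\log_q n$.
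\end{abstract}

\section{Introduction}
One way in which a genome grows is that a segment is copied and the copy lands further along the sequence, as in $T\underline{GA}CC\to T\underline{GA}C\underline{GA}C$. This mutation is known as duplication with transposition. Every string arises through such mutations from a short string called its root, and it is natural to ask how many of them are required in the worst case. For a fixed alphabet, Polyanskii and Vorobyev~\cite{PV} answered this question asymptotically up to a factor of two. The purpose of this paper is to give a simpler proof of their result.

\subsection{Related Work}
Alon, Bruck, Farnoud and Jain~\cite{ABFJ} studied the distance to the root for tandem duplications of binary strings, where the copy is adjacent to the original. There the maximal distance is linear in the length $n$. For duplications with transposition, the order $n/\log n$ was established in~\cite{PV}, and we are not aware of a later proof or improvement.

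The upper bound in~\cite{PV} examines all substrings of a given length $k$. Since they may overlap, strings with a short period have to be counted and treated separately. The value of $k$ is then updated as the string shrinks, and the resulting series is estimated. The lower bound tracks the number of distinct substrings along a path and invokes the existence of de Bruijn sequences.

Two observations make these steps unnecessary. First, disjoint blocks of a single length, fixed for the whole process, already give the constant $1$ in the upper bound. Second, the upper bound implies that the lengths of the duplications carry only $o(n)$ bits in total, so a plain count of paths gives the constant $1/2$ in the lower bound.

The tools themselves are known. Disjoint blocks are used for approximate duplication in~\cite{ABFJ} and~\cite[Lemma 5]{PV}. A block length slightly below the logarithm is a classical choice, found for instance in Brauer's work on addition chains~\cite{Brauer}. Lempel and Ziv~\cite{LZ} obtained the asymptotics $n/\log_q n$ for their complexity measure, in which copies are only appended and may overlap their sources. Paths are counted in~\cite[Section II]{ABFJ}, and also in~\cite[Section III-B]{PV}, where the count serves the approximate case and has the constant $1/3$ in place of $1/2$.

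Our refinement of the count adapts the exchange of consecutive steps from~\cite[Claim 8]{ABFJ}. It was also guided by normal forms for partially commuting operations~\cite{CF} and by compact encodings for range top-$k$ queries~\cite{GN}. No result of these papers is used in the proofs.

\subsection{Notation}
Throughout, $q\ge 2$ is fixed, $\A_q:=\{0,\ldots,q-1\}$ and $[n]:=\{1,\ldots,n\}$. The length of a string $x$ is $|x|$. A \emph{duplication} is a step $(abcd)\to(abcbd)$, where $a,b,c,d$ are strings over $\A_q$ and $b$ is non-empty. The reverse step is a \emph{deduplication}. A \emph{root} is a non-empty string with no repeated symbol. The set $\Ro$ of roots is finite, since a root has length at most $q$.

A \emph{path} to $x$ is a sequence of duplications leading from a root to $x$. This root is unique, because duplications preserve the order in which the symbols first appear. Let $f(x)$ be the number of steps in a shortest path to $x$, and let $f(n)$ be the maximum of $f(x)$ over $1\le|x|\le n$. Repeated symbols can be deduplicated one at a time, so
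\begin{equation}\label{eq:trivial}
f(x)\le |x|.
\end{equation}

For $0<\beta<1$, a \emph{$\beta$-approximate duplication} is a step $(abcd)\to(abc\hat bd)$, where $|\hat b|=|b|\ge1$ and $\hat b$ differs from $b$ in at most $\beta|b|$ positions. Allowing these steps and any starting root defines $f_\beta(x)$ and $f_\beta(n)$.

We use the standard estimate
\begin{equation}\label{eq:binom}
\sum_{i=0}^m\binom ni\le\left(\frac{en}{m}\right)^m\quad\text{for }1\le m\le n.
\end{equation}
Its right-hand side is $q^{o(n)}$ when $m=o(n)$.

\subsection{Main Results}
Our principal contribution is a short proof of the main theorem of~\cite{PV}.
\begin{theorem}[{\cite[Theorem 1]{PV}}]\label{th:exact}
For fixed $q\ge2$ and $n\to\infty$,
$$
\frac{n(1+o(1))}{2\log_q n}\le f(n)\le\frac{n(1+o(1))}{\log_q n}.
$$
In particular, $f(n)=\Theta(n/\log n)$.
\end{theorem}
Blocks and path counting also give the second theorem of that paper.
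\begin{theorem}[{\cite[Theorem 2]{PV}}]\label{th:approx}
Fix $q\ge2$ and $\beta\in(0,1)$, and let $n\to\infty$. Then $f_\beta(n)=\Theta(n/\log n)$ if $\beta<(q-1)/q$, and $f_\beta(n)=\Theta(\log n)$ if $\beta>(q-1)/q$.
\end{theorem}
A more careful count shows that the upper bound in Theorem~\ref{th:exact} is tight, even for typical strings. To our knowledge, this is new.
\begin{theorem}\label{th:sharp}
Fix $q\ge2$ and $\epsilon\in(0,1)$, and let $n\to\infty$. At most $q^{(1-\epsilon+o(1))n}$ strings $x\in\A_q^n$ satisfy $f(x)\le(1-\epsilon)n/\log_q n$. Consequently,
$$
f(n)=\frac{n(1+o(1))}{\log_q n}.
$$
\end{theorem}

\subsection{Outline}
Section~\ref{sec:exact} contains the entire proof of Theorem~\ref{th:exact} and does not depend on what follows it. Theorems~\ref{th:approx} and~\ref{th:sharp} are proved in Sections~\ref{sec:approx} and~\ref{sec:sharp}. Section~\ref{sec:conclusion} lists some remaining questions.

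\section{Proof of Theorem~\ref{th:exact}}\label{sec:exact}
\subsection{Upper Bound for Exact Duplication}
\begin{lemma}\label{lem:upper}
For all positive integers $n$ and $k$,
$$
f(n)\le n/k+k(q^k+1).
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:upper}]
A string of length at least $k(q^k+1)$ contains $q^k+1$ disjoint blocks of length $k$. Two of them are equal, and deleting the later one is a deduplication. After at most $n/k$ such deletions the length is below $k(q^k+1)$, and we apply~\eqref{eq:trivial}.
\end{proof}
Take $k=\lfloor\log_q n-3\log_q\log_q n\rfloor$. Then $k\sim\log_q n$ and $k(q^k+1)\le 2n/(\log_q n)^2$ for large $n$, which gives
\begin{corollary}\label{cor:upper}
As $n\to\infty$, $f(n)\le(1+o(1))n/\log_q n$.
\end{corollary}

\subsection{Lower Bound for Exact Duplication}
\begin{lemma}\label{lem:count}
For $1\le m\le n$, at most $|\Ro|(en/m)^m n^{2m}$ strings $x\in\A_q^n$ satisfy $f(x)\le m$.
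\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Given a path to $x$ with at most $m$ steps, record its root, the set of lengths of its other strings, and the numbers $|a|,|c|\in\{0,\ldots,n-1\}$ for each step $(abcd)\to(abcbd)$. Lengths increase along the path, so the record gives $|b|$ for each step as well, and thus determines $x$. By~\eqref{eq:binom}, there are at most $(en/m)^m$ choices for the set of lengths.
\end{proof}
Take $m=f(n)$, which is $o(n)$ by Corollary~\ref{cor:upper}. All $q^n$ strings are then counted, so $q^n\le q^{o(n)}n^{2f(n)}$. Taking logarithms gives
\begin{corollary}\label{cor:lower}
As $n\to\infty$, $f(n)\ge(1+o(1))n/(2\log_q n)$.
\end{corollary}
Theorem~\ref{th:exact} is proved.

\section{Proof of Theorem~\ref{th:approx}}\label{sec:approx}
Write $\theta:=(q-1)/q$. The arguments in this section are close to those in~\cite{ABFJ,PV} and are included to cover both theorems of~\cite{PV}.

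\subsection{Upper Bound for Approximate Duplication}
For $\beta<\theta$, Corollary~\ref{cor:upper} suffices, because $f_\beta(n)\le f(n)$. For $\beta>\theta$, fix an integer $r\ge2$ with $\theta r/(r-1)\le\beta$. Plotkin's averaging argument now replaces the pigeonhole principle.
\begin{lemma}\label{lem:plotkin}
For such $\beta$ and $r$, we have $f_\beta(n)\le 2r\ln n+r$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:plotkin}]
A string of length $s\ge r$ contains $r$ disjoint blocks of length $k=\lfloor s/r\rfloor\ge s/(2r)$. If $r_j$ blocks have the symbol $j$ in a given coordinate, then $r^2-\sum_j r_j^2\le\theta r^2$ ordered pairs of blocks differ there. Averaging over the $r(r-1)$ ordered pairs, we find two blocks that differ in at most $k\theta r/(r-1)\le\beta k$ coordinates. Delete the later one. This multiplies the length by at most $1-1/(2r)$, so after at most $2r\ln n$ deletions the length is below $r$, and we apply~\eqref{eq:trivial}.
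\end{proof}

\subsection{Lower Bound for Approximate Duplication}
A step at most doubles the length, so $n\le q\,2^{f_\beta(n)}$. This settles the case $\beta>\theta$.

Let $0<\beta<\theta$. The usual bound on Hamming balls~\cite[Chapter 4]{Roth} states that at most $q^{H_q(\beta)n}$ strings in $\A_q^n$ have at most $\beta n$ non-zero symbols, where
$$
H_q(\beta):=\beta\log_q\frac{q-1}{\beta}+(1-\beta)\log_q\frac1{1-\beta}<1.
$$
Add one item to the record in Lemma~\ref{lem:count}: the symbolwise differences $\hat b-b$ modulo $q$ of all steps, concatenated in order and padded with zeros to length $n$. This string has at most $\beta n$ non-zero symbols, and the extended record determines $x$. With $m=f_\beta(n)=o(n)$, we get $q^n\le q^{H_q(\beta)n+o(n)}n^{2f_\beta(n)}$, that is,
\begin{corollary}
For fixed $\beta\in(0,\theta)$ and $n\to\infty$,
$$
f_\beta(n)\ge\frac{(1-H_q(\beta)+o(1))n}{2\log_q n}.
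$$
\end{corollary}
Theorem~\ref{th:approx} is proved.

\section{Proof of Theorem~\ref{th:sharp}}\label{sec:sharp}
Lemma~\ref{lem:count} pays for two positions per step, the source and the point of insertion. If the points of insertion came in increasing order, they would be as cheap to record as the lengths. We cannot simply sort the steps, because an insertion may split the source of another step. We therefore allow a source to be taken from any moment of the history.

Fix positive integers $n$ and $k$. A \emph{window} of a set $S\subseteq[n]$ is a non-empty set of at most $k$ elements that are consecutive in $S$. A \emph{chain} with $m$ steps is a sequence
$$
S_0\subset S_1\subset\dots\subset S_m=[n],\qquad |S_0|\le q,
$$
in which each $B_i:=S_i\setminus S_{i-1}$ is a window of $S_i$. Let $t_i$ be the number of elements of $S_i$ to the left of $B_i$. The chain \emph{explains} $x\in\A_q^n$ if, for every $i\in[m]$, some $S_j$ has a window $W_i$ lying entirely to the left of $B_i$ such that $x$ reads the same string on $W_i$ as on $B_i$. We do not require $j<i$.

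\begin{lemma}\label{lem:sort}
Every $x\in\A_q^n$ is explained by a chain with $m\le f(x)+n/k$ steps in which $t_{i+1}>t_i-k$ for $1\le i<m$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sort}]
A duplication of $b$ can be replaced by $\lceil|b|/k\rceil$ duplications that copy successive pieces of $b$ of length at most $k$. Doing so along a shortest path to $x$ gives a path with $m\le f(x)+n/k$ steps. Let $S_i$ consist of the final positions in $x$ of the symbols present after step $i$. This chain explains $x$.

Among the chains with $m$ steps that explain $x$, choose one that maximizes $t_1+\dots+t_m$. Suppose that $t_{i+1}\le t_i-k$ for some $i$. Then $B_{i+1}$ lies to the left of $B_i$, with at least $k$ elements of $S_i$ between them. Replacing $S_i$ by $S_{i-1}\cup B_{i+1}$ gives a chain in which these two sets are added in the opposite order.

No window is lost. Indeed, a window of $S_i$ that avoids $B_i$ is a window of $S_{i-1}$. One that meets $B_i$ lies entirely to the right of $B_{i+1}$, and so is a window of $S_{i+1}$. Hence the new chain also explains $x$. But the pair $(t_i,t_{i+1})$ has become $(t_{i+1},t_i+|B_{i+1}|)$ and the other $t_j$ are unchanged, contrary to maximality.
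\end{proof}

\begin{lemma}\label{lem:sharp}
Let $M$ be a positive integer and $N:=n+Mk$. At most $q^q(ekN^2/M)^M$ strings $x\in\A_q^n$ satisfy $f(x)+n/k\le M$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Take the chain from Lemma~\ref{lem:sort}, which has $m\le M$ steps. The numbers $t_i+ik$ strictly increase and lie in $[N]$, so there are at most $\binom Nm$ choices for $(t_1,\ldots,t_m)$. There are at most $k^m$ choices for the sizes $|B_i|$. Working backwards from $S_m=[n]$, these data determine the chain.

The set $[n]$ has at most $n$ windows of any given size. A window of $S_{i-1}$ that is not a window of $S_i$ has elements on both sides of $B_i$, and there are fewer than $k$ such windows of any given size. So, once the chain is known, each $W_i$ can be chosen in at most $n+mk\le N$ ways.

Finally, there are at most $q^q$ choices for the symbols of $x$ on $S_0$. Every other symbol repeats the symbol at a known position to its left, so $x$ is determined. By~\eqref{eq:binom}, the number of strings is at most
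\[
q^q\sum_{m=0}^M\binom Nm(kN)^m\le q^q\left(\frac{ekN^2}{M}\right)^M.\qedhere
\]
\end{proof}

Put $L:=\log_q n$, $k:=\lceil L^2\rceil$ and $M:=\lceil(1-\epsilon)n/L+n/k\rceil$. Then $M=(1-\epsilon+o(1))n/L$ and $N=O(nL)$, so $ekN^2/M=O(nL^5)$. By Lemma~\ref{lem:sharp}, the number of strings $x\in\A_q^n$ with $f(x)\le(1-\epsilon)n/L$ is at most
$$
q^{\,q+M(L+O(\log L))}=q^{(1-\epsilon+o(1))n}.
$$
For large $n$ this is less than $q^n$, and so $f(n)>(1-\epsilon)n/L$. Since $\epsilon\in(0,1)$ is arbitrary, Corollary~\ref{cor:upper} now yields Theorem~\ref{th:sharp}.

\section{Conclusion}\label{sec:conclusion}
For a fixed alphabet, the bounds of~\cite{PV} on $f(n)$ follow from the pigeonhole principle with one block length and from one count of paths. Nearly sorting the insertions before counting gives $f(n)\sim n/\log_q n$.

Unlike the de Bruijn argument of~\cite{PV}, counting does not name a string that is far from its root, and it would be interesting to find explicit strings attaining the constant $1$. We have not determined the leading constant of $f_\beta(n)$ for $\beta>0$, or its order at $\beta=(q-1)/q$, which was left open in~\cite{PV}.

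\begin{thebibliography}{9}
\bibitem{PV}
N.~Polyanskii and I.~Vorobyev, ``Duplication with transposition distance to the root for $q$-ary strings,'' arXiv:2001.06242, 2020.

\bibitem{ABFJ}
N.~Alon, J.~Bruck, F.~Farnoud, and S.~Jain, ``Duplication distance to the root for binary sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~12, pp.~7793--7803, 2017. Numbering follows arXiv:1611.05537.

\bibitem{Brauer}
A.~Brauer, ``On addition chains,'' \emph{Bull. Amer. Math. Soc.}, vol.~45, pp.~736--739, 1939.

\bibitem{LZ}
A.~Lempel and J.~Ziv, ``On the complexity of finite sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp.~75--81, 1976.

\bibitem{CF}
P.~Cartier and D.~Foata, \emph{Probl\`emes combinatoires de commutation et r\'earrangements}, Lecture Notes in Mathematics, vol.~85. Springer, 1969.

\bibitem{GN}
P.~Gawrychowski and P.~K. Nicholson, ``Optimal encodings for range top-$k$, selection, and min-max,'' in \emph{Proc. ICALP}, 2015.

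\bibitem{Roth}
R.~M. Roth, \emph{Introduction to Coding Theory}. Cambridge University Press, 2006.
\end{thebibliography}
\end{document}
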